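\documentclass[letterpaper]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\nt}{\mathit{not}\ }
\newcommand{\At}{\mathit{At}}
\newcommand{\theory}{\mathit{Th}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\adm}{\mathit{adm}}
\newcommand{\com}{\mathit{com}}
\newcommand{\grd}{\mathit{grd}}
\newcommand{\prf}{\mathit{prf}}
\newcommand{\idl}{\mathit{idl}}
\newcommand{\sem}{\mathit{sem}}
\newcommand{\stb}{\mathit{stb}}
\newcommand{\sts}{\mathit{sts}}
\newcommand{\rep}{\mathit{rep}}
\newcommand{\first}{\mathit{first}}
\newcommand{\Sel}{\mathit{Sel}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\contraryempty}{\overline{\phantom{a}}}

\title{On the Correspondence of Non-flat Assumption-based Argumentation and
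Logic Programming Beyond Stable Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rapberger, Ulbricht and Toni showed that the stable models of a logic program (LP)
with negation as failure in the head correspond to the stable extensions of a non-flat
assumption-based argumentation (ABA) framework, and left the three-valued case open.
We settle it for finite propositional programs. Keeping their translation, we generalise
partial stable models and extend the correspondence to admissible, complete, grounded,
preferred, ideal and semi-stable semantics. We also repair it for set-stable semantics.
We then determine the cost of expressing these semantics by ordinary stable models
through a rule-by-rule translation, measured by the number of atoms that are shared
between translated rules or read as output. For programs over $n$ atoms, the optimum is
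$n$ for stable semantics and $\Theta(\sqrt n\,2^n)$ for each of the six semantics above,
whether or not the target programs may use disjunction. For set-stable semantics it is
$\Theta(n^2)$ without disjunction and $\Theta(n)$ with it. The lower bounds rely on no
complexity-theoretic assumption.
\end{abstract}

\section{Introduction}
Logic programming and computational argumentation offer two accounts of reasoning by
default, and translations between them let each field use the semantics and tools of the
other. The connection is particularly direct for \emph{assumption-based argumentation
(ABA)}~\cite{BDKT97}: a \emph{logic program (LP)} becomes an ABA framework once its
negation-as-failure (naf) literals are regarded as assumptions. Normal LPs yield
\emph{flat} frameworks, in which no rule derives an assumption. Here the correspondence
covers stable, partial stable, well-founded, regular, ideal and L-stable
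models~\cite{ST15,CS17}. Flat ABA has also been described in approximation fixpoint
theory~\cite{ASW26}, and ABA with additional inference principles has been used to
represent disjunctive LPs~\cite{HA25,Wak24}.

Less is known about \emph{non-flat} ABA. Rapberger, Ulbricht and Toni~\cite{RUT24} proved
that, under stable semantics, it corresponds to LPs with naf in the head~\cite{IS98}. They
proposed an analogue for set-stable semantics and asked for three-valued LP semantics
matching, in particular, complete and semi-stable extensions. Other work captures non-flat
ABA by abstract formalisms with support~\cite{UPRT24,BRU24}, or revises its
semantics~\cite{HA24,BRU24}. Lehtonen et al.~\cite{LRTUW24} showed that, unless the
polynomial hierarchy collapses, non-flat frameworks have no polynomial-size instantiation
in which admissible or complete sets can be verified in polynomial time.

The theorem of~\cite{RUT24} has two attractive features: the translation leaves the rules
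untouched, and the LP side uses ordinary stable models. In this paper we show that the
first feature can be kept for seven further ABA semantics, in their original form. We also
determine, up to constant factors, what it costs to keep the second feature when rules are
translated one at a time. The cost is the \emph{width} of the translation, that is, the
number of atoms that are shared between its parts or read as output.

For finite propositional programs and frameworks, we obtain the following results.
\begin{itemize}
\item We define three-valued semantics for LPs with naf in the head from the least antitone
extension of the Gelfond--Lifschitz operator. Under the translation of~\cite{RUT24} they
correspond one-to-one to admissible, complete, grounded, preferred, ideal and semi-stable
extensions (Theorem~\ref{thm:main}). The main theorem of~\cite{RUT24} is the two-valued
case. A converse holds for arbitrary frameworks, with projection and, for semi-stable
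semantics, minimisation over designated atoms (Theorem~\ref{thm:converse}).
\item For each of these six semantics, the optimal width of a rule-by-rule translation into
stable model semantics is $\Theta(\sqrt n\,2^n)$ for programs over $n$ atoms, with or
without disjunction in the target. A single rule with naf in the head suffices for the lower
bound (Theorem~\ref{thm:width}). For bodies of at most $k$ literals, with $k\ge2$ fixed, the
optimum is $\Theta(n^{k+1})$ (Theorem~\ref{thm:short}). For admissible and complete
semantics we show which bounds on the bodies of rules with naf in the head permit linear
width (Theorem~\ref{thm:dichotomy}).
\item We show that the set-stable correspondence stated in~\cite{RUT24} fails for general
LPs (Example~\ref{ex:counter}); Theorem~\ref{thm:main} contains a corrected version. The
optimal width for set-stable semantics is $\Theta(n^2)$ without disjunction and $\Theta(n)$
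with it (Theorem~\ref{thm:sts}).
\end{itemize}

\section{Background}
We fix notation for logic programs~\cite{IS98} and for ABA~\cite{BDKT97,CFST18}. All
programs and frameworks are finite and propositional.

\subsection{Logic programs with negation as failure in the head}
A \emph{literal} is an atom $a$ or a naf literal $\nt a$. For a set $X$ of atoms,
$\nt X=\{\nt a\mid a\in X\}$. For a set $B$ of literals, $B^+$ is the set of atoms in $B$ and
$B^-=\{a\mid \nt a\in B\}$. An \emph{LP} is a set of rules $l\gets B$, where $l$ is a
literal and $B$ is a set of literals. A rule is \emph{normal} if $l$ is an atom. We consider
LPs over a given nonempty set $\At$ of $n$ atoms, not all of which need occur in the rules.

As targets of translations we also use \emph{disjunctive programs}, whose rules $H\gets B$
have a set $H$ of literals as head, read as a disjunction. A rule with $H=\emptyset$ is a
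\emph{constraint}. A program is \emph{non-disjunctive} if $|H|\le1$ in all its rules. The
\emph{reduct} of a program $P$ for a set $J$ of atoms is
\[
P^J=\{H^+\gets B^+\mid (H\gets B)\in P,\ B^-\cap J=\emptyset,\ H^-\subseteq J\}.
\]
A set $X$ of atoms is a \emph{model} of $P^J$ if it meets the head of every rule of $P^J$
whose body it contains.

\begin{definition}
A set $J$ of atoms is a \emph{stable model} of $P$ if it is a $\subseteq$-minimal model
of $P^J$.
\end{definition}

Our target programs are built in layers, where no head atom of a layer occurs in an earlier
layer. The stable models of such a program can be computed layer by layer, and constraints
discard the results that violate them~\cite{LT94}.

\subsection{Assumption-based Argumentation}
An \emph{ABA framework (ABAF)} $D=(\mathcal L,\mathcal R,\mathcal A,\contraryempty)$ consists
of a set $\mathcal L$ of sentences, a set $\mathcal R$ of rules $l\gets B$ with
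$B\cup\{l\}\subseteq\mathcal L$, a set $\mathcal A\subseteq\mathcal L$ of assumptions, and a
contrary function $\contraryempty:\mathcal A\to\mathcal L$. For $S\subseteq\mathcal A$, the
set $\theory_D(S)$ of sentences \emph{derived} by $S$ is the least superset of $S$ that is
closed under $\mathcal R$. We put $\cl(S)=\theory_D(S)\cap\mathcal A$ and call $S$
\emph{closed} if $\cl(S)=S$. Thus $\cl(S)$ is the least closed superset of $S$.

The set $S$ \emph{attacks} an assumption $a$ if $\overline a\in\theory_D(S)$, and it attacks
a set if it attacks one of its members. It is \emph{conflict-free} if it does not attack
itself. It \emph{defends} $a$ if it attacks every closed set that attacks $a$.

\begin{definition}
A closed and conflict-free set $S\subseteq\mathcal A$ is
\begin{itemize}
\item \emph{admissible} ($\adm$) if it defends all its members;
\item \emph{complete} ($\com$) if it consists of exactly the assumptions it defends;
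\item \emph{grounded} ($\grd$) if complete sets exist and $S$ is their intersection;
\item \emph{preferred} ($\prf$) if it is a maximal admissible set;
\item \emph{ideal} ($\idl$) if it is maximal among the admissible sets contained in all
preferred sets;
\item \emph{semi-stable} ($\sem$) if it is complete and
$S\cup\{a\mid S\text{ attacks }a\}$ is maximal among complete sets;
\item \emph{stable} ($\stb$) if it attacks every $a\in\mathcal A\setminus S$;
\item \emph{set-stable} ($\sts$)~\cite{CST17,RUT24} if it attacks $\cl(\{a\})$ for every
$a\in\mathcal A\setminus S$.
\end{itemize}
\end{definition}
Maximality refers to set inclusion. We write $\sigma(D)$ for the set of $\sigma$-extensions
of $D$ and put $\Sigma=\{\adm,\com,\grd,\prf,\idl,\sem\}$.

\begin{definition}[\cite{BDKT97,RUT24}]
The ABAF $D_P$ of an LP $P$ over $\At$ has $\mathcal L=\At\cup\nt\At$, $\mathcal R=P$,
$\mathcal A=\nt\At$ and $\overline{\nt a}=a$. For $J\subseteq\At$, let
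$\Delta(J)=\nt(\At\setminus J)$.
\end{definition}
We abbreviate $\theory_{D_P}$ to $\theory_P$. Theorem~3.4 of~\cite{RUT24} states that $J$ is
a stable model of $P$ iff $\Delta(J)\in\stb(D_P)$.

\section{Three-Valued Semantics Correspondence}
In this section, we first define three-valued models from the reduct alone and relate them
to the extensions of $D_P$. Second, we treat arbitrary ABAFs. Third, we compare our
semantics with the reading of naf in the head as a three-valued constraint.

\subsection{From LPs to ABAFs}
Let $P$ be an LP. We call $J\subseteq\At$ \emph{coherent} if $P^J$ has a model. In that case
$P^J$ has a least model $\gamma(J)$, namely the least model of its rules with nonempty head.
For normal LPs all sets are coherent and $\gamma$ is the Gelfond--Lifschitz operator. Their
partial stable models are the pairs $T\subseteq U$ with $T=\gamma(U)$ and
$U=\gamma(T)$~\cite{Prz90,VG93}. With naf in the head, $\gamma$ is only a partial operator.
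We extend it as follows.

\begin{definition}
For $T\subseteq\At$, let
$\hat\gamma(T)=\bigcup\{\gamma(J)\mid T\subseteq J\subseteq\At,\ J\text{ coherent}\}$.
\end{definition}

Collecting the values of an operator over all completions of a partial state is familiar
from ultimate approximations~\cite{DMT04}. In our setting it is singled out by a minimality
property.

\begin{lemma}\label{lem:least}
The operator $\hat\gamma$ is the pointwise least antitone operator on $2^{\At}$ that agrees
with $\gamma$ on coherent sets.
\end{lemma}
\begin{proof}
As $J$ grows, $P^J$ can only lose rules with nonempty head. So $\gamma$ is antitone on
coherent sets, and $\hat\gamma(T)=\gamma(T)$ for coherent $T$. By its definition,
$\hat\gamma$ is antitone. If $g$ is any antitone extension of $\gamma$, then
$g(T)\supseteq g(J)=\gamma(J)$ for all coherent $J\supseteq T$, so
$g(T)\supseteq\hat\gamma(T)$.
\end{proof}

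A \emph{three-valued interpretation} is a pair $(T,U)$ with $T\subseteq U\subseteq\At$. The
atoms in $T$ are true, those outside $U$ are false, and the others are undefined. We write
$(T,U)\le(T',U')$ if $T\subseteq T'$ and $U'\subseteq U$.

\begin{definition}\label{def:models}
A \emph{candidate} of $P$ is a three-valued interpretation $(T,U)$ such that $U$ is coherent
and $T=\gamma(U)$. A candidate is
\begin{itemize}
\item \emph{admissible} ($\adm$) if $\hat\gamma(T)\subseteq U$;
\item \emph{partial stable} ($\com$) if $\hat\gamma(T)=U$;
\item \emph{well-founded} ($\grd$) if partial stable candidates exist and $U$ is the union of
their second components;
\item \emph{regular} ($\prf$) if it is a $\le$-maximal admissible candidate;
\item \emph{ideal} ($\idl$) if it is $\le$-maximal among the admissible candidates that lie
below all regular ones;
\item \emph{L-stable} ($\sem$) if it is partial stable and $U\setminus T$ is
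$\subseteq$-minimal among partial stable candidates;
\item \emph{stable} ($\stb$) if $T=U$;
\item \emph{set-stable} ($\sts$) if $U$ is the least coherent superset of $T$.
\end{itemize}
We call these the \emph{$\sigma$-models} of $P$, with $\sigma$ as indicated.
\end{definition}

The $\stb$-models are the pairs $(J,J)$ with $J$ a stable model. For normal LPs we have
$\hat\gamma=\gamma$ and recover the usual partial stable, well-founded~\cite{Prz90},
regular~\cite{YY94} and L-stable~\cite{ELS97} models.

\begin{example}\label{ex:running}
Let $P$ be the following LP.
\begin{align*}
&t\gets && x\gets\nt x && y\gets\nt y && s\gets x,y && \nt t\gets\nt x,\nt y.
\end{align*}
A set containing $t$ is coherent iff it contains $x$ or $y$. We have
$\gamma(\{t,x\})=\{t,y\}$ and $\gamma(\{t,y\})=\{t,x\}$, so $\hat\gamma(\{t\})=\{t,x,y\}$.
Since $\gamma(\{t,x,y\})=\{t\}$, the pair $(\{t\},\{t,x,y\})$ is partial stable. The atom $s$
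is false because no coherent superset of $\{t\}$ yields $x$ and $y$ together. Correspondingly,
$\{\nt s\}$ is complete in $D_P$: every closed set that derives $s$ contains $\nt t$.
\end{example}

The next lemma connects reducts with closed sets of assumptions.

\begin{lemma}\label{lem:closed}
A set $J\subseteq\At$ is coherent iff $\Delta(J)$ is closed in $D_P$. In that case
$\theory_P(\Delta(J))=\gamma(J)\cup\Delta(J)$.
\end{lemma}
\begin{proof}
Let $X\subseteq\At$. The set $X\cup\Delta(J)$ contains a body $B$ iff $B^+\subseteq X$ and
$B^-\cap J=\emptyset$, and it omits a head $\nt a$ iff $a\in J$. Hence $X\cup\Delta(J)$ is
closed under the rules of $P$ iff $X$ is a model of $P^J$.

If $\Delta(J)$ is closed, then $\theory_P(\Delta(J))$ has the form $X\cup\Delta(J)$, so $P^J$
has a model. If $P^J$ has a model, then $\gamma(J)\cup\Delta(J)$ is closed under $P$.
Therefore $\theory_P(\Delta(J))=X\cup\Delta(J)$ for some $X\subseteq\gamma(J)$. This $X$ is a
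model of $P^J$, so $X=\gamma(J)$.
\end{proof}

We can now prove the correspondence.

\begin{theorem}\label{thm:main}
Let $P$ be an LP and $\sigma\in\Sigma\cup\{\stb,\sts\}$. The map $(T,U)\mapsto\Delta(U)$ is a
bijection from the $\sigma$-models of $P$ to $\sigma(D_P)$, and $T$ is the set of atoms derived
by $\Delta(U)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:closed}, the closed sets are the sets $\Delta(U)$ with $U$ coherent, and such
a set attacks $\nt a$ iff $a\in\gamma(U)$. Thus, for coherent $U$ and any $J\subseteq\At$,
\begin{equation}\label{eq:attack}
\Delta(U)\text{ does not attack }\Delta(J)\quad\text{iff}\quad\gamma(U)\subseteq J.
\end{equation}
Taking $J=U$ shows that our map is a bijection from the candidates to the closed conflict-free
sets. Since $\gamma$ is antitone, it is an isomorphism between $\le$ and $\subseteq$. Fix a
candidate $(T,U)$ and let $S=\Delta(U)$.
\begin{itemize}
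\item \underline{$\adm$ and $\com$:} By~\eqref{eq:attack}, $S$ fails to defend $\nt a$ iff
$a\in\gamma(J)$ for some coherent $J\supseteq T$. So $S$ defends exactly the members of
$\Delta(\hat\gamma(T))$. It is therefore admissible iff $\hat\gamma(T)\subseteq U$, and complete
iff $\hat\gamma(T)=U$.
\item \underline{$\prf$ and $\idl$:} On both sides these notions are defined in the same way
from admissibility and the order.
\item \underline{$\grd$:} The intersection of a nonempty family of closed conflict-free sets is
closed and conflict-free, and $\Delta$ turns unions into intersections.
\item \underline{$\sem$ and $\stb$:} The assumptions that are neither in $S$ nor attacked by $S$
are those in $\nt(U\setminus T)$.
\item \underline{$\sts$:} The set $S$ attacks $\cl(\{\nt a\})$ iff it attacks every closed set
containing $\nt a$. By~\eqref{eq:attack}, this holds iff every coherent superset of $T$ contains
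$a$. So $S$ is set-stable iff $U$ is contained in every coherent superset of $T$. The set $U$ is
itself such a superset.\qedhere
\end{itemize}
\end{proof}

\subsection{From ABAFs to LPs}
Let $D=(\mathcal L,\mathcal R,\mathcal A,\contraryempty)$ be any ABAF. We use the translation
of~\cite{RUT24}, written as a single step. Take a fresh atom $c_a$ for every $a\in\mathcal A$.
Put $\rep(a)=\nt c_a$ for $a\in\mathcal A$ and $\rep(p)=p$ for
$p\in\mathcal L\setminus\mathcal A$, and apply $\rep$ to rules element-wise. Let
\[
P_D=\rep(\mathcal R)\cup\{c_a\gets\rep(\overline a)\mid a\in\mathcal A\},
\]
an LP over $\{c_a\mid a\in\mathcal A\}\cup(\mathcal L\setminus\mathcal A)$. As in the flat
case~\cite{SA21}, semi-stable semantics requires us to disregard the atoms that do not represent
assumptions.

\begin{theorem}\label{thm:converse}
The map $(T,U)\mapsto\{a\in\mathcal A\mid c_a\notin U\}$ sends the admissible models of $P_D$ onto
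$\adm(D)$. For $\sigma\in\{\com,\grd,\prf,\idl,\stb,\sts\}$ it is a bijection from the
$\sigma$-models of $P_D$ to $\sigma(D)$. It is also a bijection from the partial stable models
with $\subseteq$-minimal $\{a\mid c_a\in U\setminus T\}$ to $\sem(D)$.
\end{theorem}
\begin{proof}
Identify $a$ with $\nt c_a$. Then $D'=D_{P_D}$ has the assumptions $\mathcal A\cup Z$, where
$Z=\nt(\mathcal L\setminus\mathcal A)$. By Theorem~\ref{thm:main}, it suffices to study the
projection of the extensions of $D'$ to $\mathcal A$.

No member of $Z$ occurs in a rule or is a contrary. Let $S\subseteq\mathcal A$ and $Y\subseteq Z$.
Then $S\cup Y$ is closed in $D'$ iff $S$ is closed in $D$. The assumptions attacked by $S\cup Y$
do not depend on $Y$, and those in $\mathcal A$ are the ones that $S$ attacks in $D$. When checking
defence it therefore suffices to consider attackers contained in $\mathcal A$. So the assumptions
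defended by $S\cup Y$ do not depend on $Y$ either, and those in $\mathcal A$ are the ones that $S$
defends in $D$.

Let $d(S)$ be the set of members of $Z$ that $S$ defends; $d$ is monotone. A closed conflict-free
$S$ attacks no member of $d(S)$, since it would otherwise attack itself. It follows that
\begin{align*}
\adm(D')&=\{S\cup Y\mid S\in\adm(D),\ Y\subseteq d(S)\},\\
\com(D')&=\{S\cup d(S)\mid S\in\com(D)\}.
\end{align*}
By the first equation and the monotonicity of $d$, the second also holds with $\prf$, and then with
$\idl$, in place of $\com$. Projection commutes with intersection, which settles $\grd$. The claim
for $\sem$ follows from that for $\com$, because $c_a\in U\setminus T$ iff $a$ is neither in $S$ nor
attacked by $S$.

Finally, $\cl(\{z\})=\{z\}\cup\cl(\emptyset)$ for $z\in Z$, and a closed conflict-free set does not
attack its subset $\cl(\emptyset)$. Thus, for $\sigma\in\{\stb,\sts\}$, we have
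$S\cup Y\in\sigma(D')$ iff $S\in\sigma(D)$ and $Y$ consists of the members of $Z$ not attacked
by $S$.
\end{proof}

\subsection{Three-Valued Integrity Constraints}
Under stable semantics, rules with naf in the head act as constraints~\cite{IS98,RUT24}. This
reading has a three-valued version, obtained by applying Przymusinski's definition~\cite{Prz90}
literally. Replace every naf literal, in bodies and heads, by its truth value under $(T,U)$. Call
$(T,U)$ \emph{strictly partial stable} if it is the truth-least interpretation in which every head
of the resulting program is at least as true as its body. An interpretation $(T',U')$ satisfies that
program iff $T'$ is a model of $P^U$ and $U'$ is a model of $P^T$. Hence $(T,U)$ is strictly partial
stable iff $T$ and $U$ are coherent, $T=\gamma(U)$ and $U=\gamma(T)$.

The model in Example~\ref{ex:running} is not strict, because $\{t\}$ is not coherent. So this reading
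misses some complete extensions. It is, however, a special case of our semantics. Obtain $P^*$ from
$P$ by replacing each rule $r=(\nt p\gets B)$ with
\begin{align*}
&b_r\gets B && \nt p\gets b_r,\nt e && \nt b_r\gets p,\nt e,
\end{align*}
where $e$ and the $b_r$ are fresh atoms.

\begin{proposition}\label{prop:strict}
The strictly partial stable models of an LP $P$ correspond one-to-one to (i) the complete extensions
of $D_P$ for which the unattacked assumptions form a closed set, and (ii) the complete extensions of
$D_{P^*}$.
\end{proposition}
\begin{proof}
(i) By Lemma~\ref{lem:least}, the strict models are the partial stable models with $T$ coherent. The
assumptions not attacked by $\Delta(U)$ form the set $\Delta(T)$. Now apply Lemma~\ref{lem:closed} and
Theorem~\ref{thm:main}.

(ii) Let $Q$ consist of the normal rules of $P^*$. Every set containing $e$ is coherent for $P^*$, and
$e$ does not occur in $Q$. So the operator $\hat\gamma$ of $P^*$ is the operator $\gamma$ of $Q$. The
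partial stable models of $P^*$ are thus the partial stable models $(T,U)$ of $Q$ for which $U$ is
coherent for $P^*$. As $e\notin U$, this condition says that every $r=(\nt p\gets B)$ in $P$ satisfies
\[
b_r\in T\Rightarrow p\notin U\qquad\text{and}\qquad b_r\in U\Rightarrow p\notin T.
\]
The atoms $b_r$ occur in no body of $Q$. So the partial stable models of $Q$ arise from those of the
normal rules of $P$ by putting $b_r\in T$ iff $B^+\subseteq T$ and $B^-\cap U=\emptyset$, and
$b_r\in U$ iff $B^+\subseteq U$ and $B^-\cap T=\emptyset$. On $\At$, the two implications therefore say
that $T$ satisfies the constraints of $P^U$ and that $U$ satisfies those of $P^T$. This is strictness,
and Theorem~\ref{thm:main} applied to $P^*$ completes the proof.
\end{proof}

\section{Modular Translations into Stable Model Semantics}\label{sec:modular}
Theorem~\ref{thm:main} keeps the program and changes the LP semantics. We now keep stable model
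semantics and allow the program to change, one rule at a time. Such modular translations are a standard
way of comparing nonmonotonic formalisms~\cite{Jan06}. Our definition places no limit on their size, on
the number of atoms private to a translated rule, or on how the output is decoded.

\begin{definition}\label{def:modular}
Let $\mathcal C$ be a set of LP rules over $\At$. A \emph{modular translation} $\tau$ for $\mathcal C$
consists of
\begin{itemize}
\item a disjunctive program $\tau_0$ (the \emph{base}) and a disjunctive program $\tau_r$ for every
$r\in\mathcal C$;
\item a finite set $W$ of \emph{interface atoms} such that every other atom occurs in at most one of these
programs, to which it is then \emph{private};
\item a decoding function $\delta:2^W\to2^{\nt\At}$.
\end{itemize}
For $P\subseteq\mathcal C$, let $\tau(P)=\tau_0\cup\bigcup_{r\in P}\tau_r$. A \emph{trace} of $P$ is a set
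$M\cap W$ with $M$ a stable model of $\tau(P)$. The translation \emph{captures} $\sigma$ if
\[
\sigma(D_P)=\{\delta(w)\mid w\text{ is a trace of }P\}\qquad\text{for all }P\subseteq\mathcal C.
\]
Its \emph{width} is $|W|$. It is \emph{non-disjunctive} if $\tau_0$ and all $\tau_r$ are.
\end{definition}

Unless stated otherwise, $\mathcal C$ is the set of all rules over $\At$. A constraint $\gets B$ can be
replaced by $q\gets B,\nt q$ with a fresh private atom $q$, so non-disjunctive translations can be taken to
produce LPs.

Every $S\subseteq\nt\At$ is an extension, under each of our semantics, of the ABAF given by the facts
$\{a\gets{}\mid\nt a\notin S\}$. So the width is at least $n$ whenever $\mathcal C$ contains all facts. The
theorem of~\cite{RUT24} says that the identity captures $\stb$, with the optimal width $n$. The semantics in
$\Sigma$ behave very differently.

\begin{theorem}\label{thm:width}
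For every $\sigma\in\Sigma$, the least width of a modular translation capturing $\sigma$ is
$\Theta(\sqrt n\,2^n)$. The upper bound is attained by a non-disjunctive translation. The lower bound holds
for disjunctive translations, already if $\mathcal C$ consists of the normal rules and one rule
$\nt t\gets u$.
\end{theorem}

\subsection{The Lower Bound}
A common stable model of two programs is a stable model of their union. Complete extensions lack this
property.

\begin{example}
Take $P$ from Example~\ref{ex:running}, and let $P_1=P\cup\{z\gets\nt x\}$ and
$P_2=P\cup\{z\gets\nt y,\ \ s\gets x,z\}$. Both programs have the partial stable model
$(\{t\},\{t,x,y,z\})$. In $P_1\cup P_2$, however, the closed set $\{\nt x\}$ derives $s$, and $\{\nt s\}$ is
no longer admissible.
\end{example}

We turn this observation into a fooling set argument in the style of communication complexity~\cite{KN97}.
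First we check that the union property survives private atoms. The lemma is close in spirit to the module
theorem of~\cite{JOTW09}.

\begin{lemma}\label{lem:union}
Under any modular translation, a common trace of $P$ and $Q$ is a trace of $P\cup Q$.
\end{lemma}
\begin{proof}
Let $M$ and $M'$ be stable models of $\tau(P)$ and $\tau(Q)$ with $M\cap W=M'\cap W=w$. Let
$R=\bigcup_{r\in Q\setminus P}\tau_r$, and let $V$ be the set of private atoms of $R$. No atom of $V$ occurs
in $\tau(P)$, so $M\cap V=\emptyset$. The set $M''=M\cup(M'\cap V)$ agrees with $M$ outside $V$ and with $M'$
on $W\cup V$. Hence
\[
\tau(P\cup Q)^{M''}=\tau(P)^M\cup R^{M'},
\]
and $M''$ is a model of this program.

Let $X\subseteq M''$ be another model. Then $X\setminus V\subseteq M$ is a model of $\tau(P)^M$, so
$X\setminus V=M$. In particular $X\cap W=w$. The set $X'=(M'\setminus V)\cup(X\cap V)$ agrees with $X$ on
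$W\cup V$, so it is a model of $R^{M'}$. It agrees with $M'$ outside $V$, so it is a model of
$\tau(P\cap Q)^{M'}$. Thus $X'\subseteq M'$ is a model of $\tau(Q)^{M'}$, which gives $X'=M'$ and
$X\cap V=M'\cap V$. We conclude that $X=M''$. So $M''$ is stable, and $M''\cap W=w$.
\end{proof}

Next we describe programs on which all semantics in $\Sigma$ can be analysed at once. Fix an atom $t$, and call
$S\subseteq\nt\At$ \emph{safe} in $P$ if $\nt t\notin\theory_P(S)$. We call $P$ \emph{simple} if
\begin{itemize}
\item[(a)] $\theory_P(\emptyset)=\{t\}$;
\item[(b)] no naf literal other than $\nt t$ is the head of a rule;
\item[(c)] whenever $\nt x$ occurs in a body, $P$ contains $x\gets\nt x$ and $\{\nt x\}$ is safe.
\end{itemize}

\begin{lemma}\label{lem:simple}
Let $P$ be simple and $E=\{\nt a\mid\text{no safe set derives }a\}$. For every $\sigma\in\Sigma$, the set $E$
belongs to $\sigma(D_P)$ and contains every member of $\sigma(D_P)$.
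\end{lemma}
\begin{proof}
By (b), the safe sets are the closed sets that omit $\nt t$. Call a set of assumptions \emph{inert} if it
contains neither $\nt t$ nor a literal that occurs in a body. By (a) and (c), conflict-free sets are inert. If
$S$ is inert, then $\theory_P(S)=S\cup\{t\}$. So $S$ is closed and conflict-free, and it attacks exactly the sets
containing $\nt t$. Consequently it defends exactly the members of $E$.

The set $E$ is inert, because $\emptyset$ is safe and derives $t$, and each set $\{\nt x\}$ in (c) is safe and
derives $x$. Hence the admissible sets are the subsets of $E$, and $E$ is the only complete set. The claim
follows for all six semantics.
\end{proof}

\begin{lemma}\label{lem:fool}
Let $s$ be an atom, $\mathcal I$ a finite set, and $P_Z\subseteq\mathcal C$ an LP for each
$Z\subseteq\mathcal I$. Suppose that, for all $Z,Z'\subseteq\mathcal I$, the program $P_Z\cup P_{Z'}$ is simple,
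and that it has a safe set deriving $s$ iff $Z\ne Z'$. Then every modular translation for $\mathcal C$ that
captures some $\sigma\in\Sigma$ has width at least $|\mathcal I|$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:simple}, each $P_Z$ has a trace $w_Z$ with $\nt s\in\delta(w_Z)$. If $w_Z=w_{Z'}$, then
Lemma~\ref{lem:union} shows that some $\sigma$-extension of $D_{P_Z\cup P_{Z'}}$ contains $\nt s$. By
Lemma~\ref{lem:simple}, no safe set derives $s$ in $P_Z\cup P_{Z'}$, so $Z=Z'$. Thus
$2^{|W|}\ge2^{|\mathcal I|}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:width}]
Let $n\ge5$ and $\At=X\cup\{s,t,u\}$ with $|X|=m=n-3$. Put $h=\lfloor m/2\rfloor\ge1$ and
\[
\mathcal I=\{(N,x)\mid N\subseteq X,\ |N|=h,\ x\in X\setminus N\}.
\]
The program $P_Z$ consists of $t\gets$, the rule $\nt t\gets u$, and
\begin{align*}
x&\gets\nt x && (x\in X), & u&\gets\nt N && (N\subseteq X,\ |N|=h+1),\\
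x&\gets\nt N && ((N,x)\in Z), & s&\gets x,\nt N && ((N,x)\in\mathcal I\setminus Z).
\end{align*}
In $P_Z\cup P_{Z'}$, a set is safe iff it omits $\nt t$ and has at most $h$ members in $\nt X$. In particular,
this program is simple.

Suppose that a safe set $S$ derives $s$ by the rule $s\gets x,\nt N$. Then $S\cap\nt X=\nt N$. As $x\notin N$,
the only rule by which $S$ can derive $x$ is $x\gets\nt N$. Conversely, if both of these rules are present, the
safe set $\nt N$ derives $s$. Both rules are present iff $(N,x)$ lies in exactly one of $Z$ and $Z'$.
Lemma~\ref{lem:fool} now bounds the width from below by
\[
|\mathcal I|=(m-h)\binom mh=\Omega(\sqrt n\,2^n).\qedhere
\]
\end{proof}

\subsection{The Upper Bound}
One copy of the program for each set of assumptions would give width $O(n2^n)$. To save the remaining factor
$\sqrt n$, we guess the map $\theory_P$ in compressed form and verify it along chains. Let
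$b=\binom n{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n)$. We use two classical facts: the subsets of an $n$-element
set can be partitioned into $b$ chains~\cite{BTK51}, and there are at most $3^b$ monotone Boolean functions of
$n$ variables~\cite{Han66}.

All translations constructed in the rest of the paper have $\At\subseteq W$ and $\delta(w)=\Delta(w\cap\At)$.
For a body $G$ and a family $\mathcal E$ of assumption sets, let $\Sel(G,\mathcal E)$ be the following program,
with fresh atoms $o_E$.
\begin{align*}
o_E&\gets G,\ \nt\{o_{E'}\mid E'\in\mathcal E\setminus\{E\}\} && (E\in\mathcal E),\\
a&\gets o_E && (E\in\mathcal E,\ a\in\At,\ \nt a\notin E),\\
&\gets G,\ \nt\{o_E\mid E\in\mathcal E\}.
\end{align*}
If an earlier layer makes $G$ false, this program derives nothing. If it makes $G$ true, there is exactly one
stable model for each $E\in\mathcal E$, and it decodes to $E$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:width}]
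Let $\mathcal A=\nt\At$ and $\mathcal L=\At\cup\mathcal A$. Let $\mathcal F$ be the set of monotone maps
$f:2^{\mathcal A}\to2^{\mathcal L}$ with $S\subseteq f(S)$ for all $S$. Each is given by $2n$ monotone Boolean
functions, so $|\mathcal F|\le3^{2nb}\le2^{4nb}$. Take a set $C$ of $4nb$ fresh atoms and assign distinct codes
$C_f\subseteq C$ to the maps $f\in\mathcal F$. Write $[f]$ for the body $C_f\cup\nt(C\setminus C_f)$. The family
$\sigma(D_P)$ depends only on the map $\theory_P\in\mathcal F$. Put $\sigma(f)=\sigma(D_P)$ if $f=\theory_P$ for
some $P$, and $\sigma(f)=\emptyset$ otherwise.

Partition $2^{\mathcal A}$ into $b$ chains, and take a fresh atom $d_{K,l}$ for every chain $K$ and literal
$l\in\mathcal L$. Let $\first_f(K,l)$ be the least $S\in K$ with $l\in f(S)$, if there is one.

The base chooses a subset of $C$ by the rules $c\gets\nt c'$ and $c'\gets\nt c$ for $c\in C$, with private atoms
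$c'$. It excludes each subset that is not a code by a constraint. For every $f\in\mathcal F$ it contains
$\Sel([f],\sigma(f))$. For all $f,K,l$ such that $\first_f(K,l)$ is defined, it also contains
\begin{align}
&\gets[f],\nt d_{K,l},\label{r:need}\\
d_{K,l}&\gets[f]\qquad\text{if }l\in\first_f(K,l).\label{r:asm}
\end{align}
For a rule $r=(l\gets B)$, the program $\tau_r$ contains, for all $f$ and $K$,
\begin{align}
&\gets[f]&&\text{if some }f(S)\text{ is not closed under }r,\label{r:closed}\\
d_{K,l}&\gets[f],\{d_{K,l'}\mid l'\in B\}&&\text{if }S=\first_f(K,l)\text{ exists and }B\subseteq f(S).
\label{r:step}
\end{align}
The interface consists of $\At$, $C$ and the atoms $d_{K,l}$. So the width is $n+6nb=O(\sqrt n\,2^n)$.

Once a code $C_f$ is chosen, \eqref{r:asm} and~\eqref{r:step} determine the atoms $d_{K,l}$ by forward chaining.
It remains to show that \eqref{r:need} and~\eqref{r:closed} are then satisfied iff $f=\theory_P$.

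($\Rightarrow$) By~\eqref{r:closed}, each $f(S)$ is closed under $P$, so $\theory_P(S)\subseteq f(S)$. We claim
that $l\in\theory_P(\first_f(K,l))$ whenever $d_{K,l}$ is derived, and use induction on the derivation. The claim
is clear for~\eqref{r:asm}. In~\eqref{r:step}, every $l'\in B$ lies in $f(S)$, so $\first_f(K,l')\subseteq S$. By
the induction hypothesis and monotonicity, $B\subseteq\theory_P(S)$, and hence $l\in\theory_P(S)$. Now let $S$ be
arbitrary, $K$ its chain, and $l\in f(S)$. By~\eqref{r:need}, $d_{K,l}$ is derived. As
$\first_f(K,l)\subseteq S$, the claim gives $l\in\theory_P(S)$.

($\Leftarrow$) Let $f=\theory_P$. Then $\tau(P)$ has no constraint~\eqref{r:closed} for $f$. We show that
$d_{K,l}$ is derived for all $S\in K$ and $l\in f(S)$, which gives~\eqref{r:need}. We use induction along $K$ and,
for fixed $S$, on the step at which forward chaining from $S$ produces $l$. If $\first_f(K,l)\ne S$, the outer
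hypothesis applies. Otherwise, either $l\in S$ and~\eqref{r:asm} applies, or $l$ is the head of a rule of $P$ whose
body was produced earlier. In the latter case \eqref{r:step} applies by the inner hypothesis.
\end{proof}

\subsection{Restricted Rules}
The programs in our lower bound have long bodies. If the length is bounded, one can simply reserve an interface
atom for every possible rule. This turns out to be optimal.

\begin{theorem}\label{thm:short}
Fix $k\ge2$, let $\mathcal C$ be the set of rules with at most $k$ body literals, and let $\sigma\in\Sigma$. The
least width of a modular translation for $\mathcal C$ capturing $\sigma$ is $\Theta(n^{k+1})$, with or without
disjunction.
\end{theorem}
\begin{proof}
For the upper bound, let $\tau_r=\{c_r\gets\}$ with fresh interface atoms $c_r$. For each $P\subseteq\mathcal C$,
put $\Sel(G_P,\sigma(D_P))$ into the base, where
$G_P=\{c_r\mid r\in P\}\cup\{\nt c_r\mid r\in\mathcal C\setminus P\}$. The width is
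$n+|\mathcal C|=O(n^{k+1})$.

For the lower bound, let $d,\ell\ge1$ satisfy $kd+2\ell+2\le n$. Choose disjoint sets $X_1,\dots,X_k$ of $d$ atoms
each, and further atoms $s,t$ and $y_j,y'_j$ for $1\le j\le\ell$. A \emph{transversal} consists of one atom from each
$X_i$. Let $\mathcal I$ be the set of pairs $(N,j)$ with $N$ a transversal and $1\le j\le\ell$. The program $P_Z$
consists of $t\gets$, the rules $s\gets y_j,y'_j$ for all $j$, and, for all $i$,
\begin{align*}
x&\gets\nt x&&(x\in X_i), & \nt t&\gets\nt x,\nt x'&&(x,x'\in X_i,\ x\ne x'),\\
y_j&\gets\nt N&&((N,j)\in Z), & y'_j&\gets\nt N&&((N,j)\in\mathcal I\setminus Z).
\end{align*}
In $P_Z\cup P_{Z'}$, a set is safe iff it omits $\nt t$ and has at most one member in each $\nt X_i$. So this program
is simple. Moreover, $\nt N$ is safe for every transversal $N$, and a safe set contains $\nt N$ for at most one
transversal. Hence a safe set derives $s$ for some choice of that set iff both $y_j\gets\nt N$ and $y'_j\gets\nt N$
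are present for some $(N,j)$, that is, iff $Z\ne Z'$. Lemma~\ref{lem:fool} gives
\begin{equation}\label{eq:partite}
|W|\ge\ell d^k.
\end{equation}
For large $n$, take $d=\lfloor n/(2k)\rfloor$ and $\ell=\lfloor n/4\rfloor-1$.
\end{proof}

Alternatively, we may restrict only the rules that make $D_P$ non-flat. Let $\mathcal C_{i,j}$ consist of all normal
rules and all rules $\nt p\gets B$ with $|B^+|\le i$ and $|B^-|\le j$. The positive part of the next result uses
contraposition, an idea that~\cite{RUT24} applies to set-stable semantics.

\begin{theorem}\label{thm:dichotomy}
Let $\sigma\in\{\adm,\com\}$ and fix $i,j\ge0$. With or without disjunction, the least width of a modular translation
for $\mathcal C_{i,j}$ capturing $\sigma$ is $\Theta(n)$ if $i=0$ and $j\le1$, and $2^{\Theta(n)}$ otherwise.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:width} gives the upper bound $2^{O(n)}$ in all cases, and the lower bound for $i\ge1$. For $j\ge2$,
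the programs behind~\eqref{eq:partite} lie in $\mathcal C_{0,2}$ for every $k$. Take $d=2$, $\ell=1$ and
$k=\lfloor n/2\rfloor-2$.

It remains to give a translation of linear width for $\mathcal C_{0,1}$. Take three fresh copies $a^0,a^1,a^2$ of each
atom $a$. The base chooses $U\subseteq\At$ by $a\gets\nt a'$ and $a'\gets\nt a$, with $a'$ private. For all $a$ it
contains
\begin{align*}
&a^1\gets a^0 && \gets a^0,\nt a && \gets a^2,\nt a,
\end{align*}
and, if $\sigma=\com$, also $\gets a,\nt a^2$. A normal rule $p\gets B$ is translated into
$p^0\gets(B^+)^0,\nt B^-$ and $p^2\gets(B^+)^2,\nt(B^-)^1$. A rule $\nt p\gets\nt q$ is translated into
$\gets p,\nt q$ and $q^1\gets p^1$. A fact $\nt p\gets$ is translated into $\gets p$. The width is $4n$.

For $P\subseteq\mathcal C_{0,1}$, a set is coherent iff it omits $p$ for each fact $\nt p\gets$ and is closed under the
contraposition $q\gets p$ of each rule $\nt p\gets\nt q$. The constraints on $\At$ and on copy $0$ thus say that $U$ is
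coherent and that $T=\gamma(U)$, which copy $0$ computes, is contained in $U$. Copy $1$ computes the closure $T^*$ of $T$
under the contrapositions. Since $T^*\subseteq U$, it is the least coherent superset of $T$. So copy $2$ computes
$\gamma(T^*)=\hat\gamma(T)$. The remaining constraints say that $(T,U)$ is a $\sigma$-model, and
Theorem~\ref{thm:main} applies.
\end{proof}

\section{Set-Stable Model Semantics}
In this section, we first explain why our set-stable models differ from those of~\cite{RUT24}. We then determine the
optimal width for set-stable semantics, where disjunction does make a difference.

\subsection{Set-Stable Semantics in General LPs}
In~\cite{RUT24}, a set $I$ is called set-stable if it is a minimal model of $P^I$ together with all rules $a\gets b$
such that $a\ne b$ and $\nt b\in\cl(\{\nt a\})$. Section~4.3 of that paper states that, for every LP, this is equivalent
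to $\Delta(I)\in\sts(D_P)$. Both implications can fail outside the bipolar fragment, in which every body is a single
naf literal.

\begin{example}\label{ex:counter}
Let $P$ be the following LP.
\begin{align*}
&q\gets && \nt q\gets\nt p && s\gets p.
\end{align*}
The only added rule is $p\gets q$, and the only set-stable model in the sense of~\cite{RUT24} is $I=\{p,q,s\}$. But
$\Delta(I)=\emptyset$ is not set-stable in $D_P$, since it does not attack $\cl(\{\nt s\})=\{\nt s\}$. On the other
hand, $\{\nt s\}=\Delta(\{p,q\})$ is set-stable in $D_P$. Definition~\ref{def:models} yields the matching model
$(\{q\},\{p,q\})$.
\end{example}

The mismatch arises because an atom obtained by contraposition is not derived in $D_P$, and so must not trigger further
rules. Definition~\ref{def:models} keeps such atoms in $U\setminus T$.

\subsection{Modular Translations for Set-Stable Semantics}
Rapberger, Ulbricht and Toni suggest that variants of set-stable semantics may lead to disjunctive programs. We show that
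disjunction already gives a provable saving for the original ABA semantics.

\begin{theorem}\label{thm:sts}
The least width of a modular translation capturing $\sts$ is $\Theta(n)$. For non-disjunctive translations it is
$\Theta(n^2)$.
\end{theorem}

The quadratic lower bound needs an exchange property of non-disjunctive translations. Let $\tau$ be such a translation,
and partition $\mathcal C$ into $\mathcal C_1$ and $\mathcal C_2$. \emph{Side~1} consists of the base and the $\tau_r$
with $r\in\mathcal C_1$, and \emph{side~2} of the other $\tau_r$. A stable model $M$ of $\tau(P)$ is the least model of
$\tau(P)^M$. So its atoms can be listed, without repetition, in such a way that each is the head of a rule of
$\tau(P)^M$ whose body atoms appear earlier. A \emph{record} of $M$ is the sublist of interface atoms of such a list,
each marked with the side of the rule used for it. There are at most $(2|W|+1)^{|W|}$ records.

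\begin{lemma}\label{lem:exchange}
If stable models $M_1$ of $\tau(P_1)$ and $M_2$ of $\tau(P_2)$ have a common record, then their common trace $w$ is a
trace of $Q=(P_1\cap\mathcal C_1)\cup(P_2\cap\mathcal C_2)$.
\end{lemma}
\begin{proof}
Let $V_i$ be the set of private atoms of side $i$, and let $R_i$ be the part of $\tau(P_i)$ on side $i$. The set
$M=w\cup(M_1\cap V_1)\cup(M_2\cap V_2)$ agrees with $M_i$ on the atoms of $R_i$. Hence
$\tau(Q)^M=R_1^{M_1}\cup R_2^{M_2}$, and $M$ is a model of this program. Let $X$ be any model of it. We show that
$M\subseteq X$.

Fix lists for $M_1$ and $M_2$ that give the common record. Suppose that $X$ contains all interface atoms of some prefix of
the list for $M_i$. Then it also contains all atoms of $V_i$ in that prefix. This follows by induction along the list,
because such an atom is obtained by a rule of $R_i^{M_i}$ from earlier atoms in $W\cup V_i$.

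Now proceed along the record. If the next interface atom is marked $i$, apply this observation to the prefix that precedes
it in the list for $M_i$. The rule used for the atom belongs to $R_i^{M_i}$ and has its body in $X$, so the atom is in $X$.
Thus $w\subseteq X$. Applying the observation to the two full lists gives $M\subseteq X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sts}]
We already know that the width is at least $n$. Both upper bounds use copies of the program. For an index $i$, let $l^i$ be
a fresh atom for each literal $l$, and let $r^i$ be the rule $r$ with each literal $l$ replaced by $l^i$. In both
translations, $\tau_r$ contains $r^0$. The base chooses $U\subseteq\At$ as before and contains, for all $a\in\At$,
\begin{align*}
&(\nt a)^0\gets\nt a && \gets(\nt a)^0,a && \gets a^0,\nt a.
\end{align*}
Copy $0$ computes $\theory_P(\Delta(U))$, and the constraints say that $\Delta(U)$ is closed and conflict-free. Call $a$
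\emph{covered} if there is $b\in\At$ with $b\in\theory_P(\Delta(U))$ and $\nt b\in\theory_P(\{\nt a\})$. It remains to
check that every $a\in U$ is covered.
\begin{itemize}
\item \underline{Upper bound without disjunction:} Add $r^a$ to $\tau_r$ for every $a\in\At$. For all $a,b\in\At$, add to
the base
\begin{align*}
&(\nt a)^a\gets && \ok_a\gets(\nt b)^a,b^0 && \gets a,\nt\ok_a.
\end{align*}
Copy $a$ computes $\theory_P(\{\nt a\})$, so the private atom $\ok_a$ is derived iff $a$ is covered. The width is
$n+2n(n+1)$.

\item \underline{Upper bound with disjunction:} We use the saturation technique of Eiter and Gottlob~\cite{EG95}. Add $r^1$
to $\tau_r$. Add to the base the disjunctive fact $\{z_a\mid a\in\At\}\gets$ and, for all $a,b\in\At$ and all literals $l$,
\begin{align*}
&(\nt a)^1\gets z_a && \ok\gets z_a,\nt a && \ok\gets(\nt b)^1,b^0\\
&z_a\gets\ok && l^1\gets\ok && \gets\nt\ok.
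\end{align*}
The atoms $z_a$ and $\ok$ are private, so the width is $5n$. A stable model must contain $\ok$, and hence all $z_a$ and
$l^1$. So each stable model $M_0$ of the common part has only one possible extension $M$. A model of the reduct that is
contained in $M$ includes $M_0$, and it equals $M$ if it contains $\ok$. One without $\ok$ exists iff, for some $a$, forward
chaining from $M_0\cup\{z_a\}$ does not produce $\ok$. This happens iff $a\in U$ and $a$ is not covered. Thus $M$ is stable
iff every $a\in U$ is covered.

\item \underline{Lower bound without disjunction:} Let $m=\lfloor(n-1)/2\rfloor\ge2$. Choose atoms $t,g_1,\dots,g_m$ and a set
$X$ of $m$ further atoms. For a tuple $\pi=(\pi_1,\dots,\pi_m)$ of bijections $\{1,\dots,m\}\to X$, let $P_\pi$ consist of
$t\gets$, the rule $\nt t\gets X$, and the rules
\[
r_{i,j}:\quad\pi_i(j)\gets\nt g_i,\ \pi_i(1),\dots,\pi_i(j-1)\qquad(1\le i,j\le m).
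\]
Let $S=\Delta(\{t,g_1,\dots,g_m\})$. Then $\theory_{P_\pi}(S)=S\cup\{t\}$, and every $\{\nt g_i\}$ derives $\nt t$. So $S$ is
set-stable. Choose a record of a stable model of $\tau(P_\pi)$ that decodes to $S$. Here $\mathcal C_2$ is the set of rules with
head in $X$ and $|B^+|$ odd, and $\mathcal C_1$ is its complement.

Suppose that $\pi\ne\rho$ receive the same record. By Lemma~\ref{lem:exchange}, $S$ is set-stable for the program $Q$ that takes
$r_{i,j}$ from $P_\pi$ for odd $j$ and from $P_\rho$ for even $j$, together with the two common rules. Choose $i$ with
$\pi_i\ne\rho_i$, and let $j$ be the first position at which they differ; note that $j<m$. Of $\pi_i$ and $\rho_i$, let $\alpha$
be the one that supplies $r_{i,j}$ to $Q$ and $\beta$ the other. Put $Y=\{\alpha(1),\dots,\alpha(j)\}$.

The set $\{\nt g_i,t\}\cup Y$ is closed under $Q$. Indeed, the rules $r_{i,j'}$ with $j'\le j$ have their heads in $Y$. The rule
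$r_{i,j+1}$ needs $\beta(j)\notin Y$. The later rules $r_{i,j'}$ and the rule for $\nt t$ need more than $j$ atoms of $X$, and the
rules $r_{i',j'}$ with $i'\ne i$ need $\nt g_{i'}$. So $\cl(\{\nt g_i\})=\{\nt g_i\}$ in $D_Q$. As $\theory_Q(S)=S\cup\{t\}$, the
set $S$ does not attack this closure, a contradiction.

All chosen records are therefore distinct, and $(2|W|+1)^{|W|}\ge(m!)^m$. Hence either $|W|>m^2$ or
\[
|W|\ge\frac{m\log(m!)}{\log(2m^2+1)}=\Omega(m^2).\qedhere
\]
\end{itemize}
\end{proof}

\section{Discussion}
For finite propositional programs, we extended the correspondence of Rapberger, Ulbricht and Toni to six further ABA semantics and
corrected it for set-stable semantics. The translation is unchanged, and all LP semantics are obtained from the reduct of Inoue and
Sakama. They necessarily share the peculiarities of non-flat ABA. Partial stable models need not exist, and a rule with an undefined
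body may have a false head, as in Example~\ref{ex:running}. Proposition~\ref{prop:strict} gives the ABA counterpart of the stricter
reading in which this cannot happen.

Our bounds show how special the stable case is. Suppose that a rule-by-rule translation uses only auxiliary atoms that are private to
a rule or indexed by a bounded number of original atoms. Then its width is polynomial, so for large $n$ it captures none of the six
semantics on all LPs, even with disjunction. This complements the compilability result of Lehtonen et al.~\cite{LRTUW24}. Their result
is conditional and covers non-modular instantiations with tractable verification. Ours is unconditional and covers disjunctive targets,
but requires modularity.

Width is not size. Our lower bounds count the interface atoms needed for a whole class of programs over $n$ atoms. They do not bound the
size of $\tau(P)$ in terms of that of $P$, and they do not exclude polynomial encodings that inspect the whole program. Conversely, the
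translations in Theorems~\ref{thm:width} and~\ref{thm:short} are very large and only establish tightness, whereas those in
Theorem~\ref{thm:sts} and in the linear case of Theorem~\ref{thm:dichotomy} have polynomial size. We leave open the optimal width of
disjunctive translations that may process all rules with the same head together.

\end{document}
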